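\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Dt}{D_{\mathrm{tree}}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Bits}{\mathrm{Bits}}

\title{The Round--Bit Trade-off of Fully Decentralized MARL Policy Evaluation via Residue-Coded Local TD Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In policy evaluation for fully decentralized multi-agent reinforcement learning (MARL-PE), $N$ agents with private rewards estimate a common $n$-dimensional TD fixed point over a graph. For average reward, Hairi, Zhang and Liu reach mean squared error $\epsilon$ with $\mathcal{O}(\epsilon^{-1}\log^2(1/\epsilon))$ samples and $\mathcal{O}(\epsilon^{-1/2}\log(1/\epsilon))$ rounds of real-valued messages. Averaging only at the end is known to save rounds. We ask how much information must be sent within a given number $L$ of rounds. We give a local TD method that uses the optimal $\mathcal{O}(1/\epsilon)$ samples and works for every $L$ at least the diameter. It sends residues of the parameters modulo coprime integers along different spanning trees. On a ring, for every $\lfloor N/2\rfloor\le L\le N-1$, it sends
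\[
\frac{NL}{2L-N+2}\,n\log_2\frac1\epsilon+\mathcal{O}(1)
\]
bits. We prove that this is optimal up to the additive constant among all algorithms, even with unlimited samples. On every connected graph, we show that the leading bit cost reaches its minimum exactly when $L$ is at least the smallest diameter of a spanning tree.
\end{abstract}

\section{Introduction}

1) {\bf Background and Motivation:}
Policy evaluation is the critic step of decentralized actor-critic methods \cite{Zhang18}. All agents watch one state trajectory, each sees only its own reward, and each wants the value function of the mean reward. Hairi, Zhang and Liu \cite{HZL} let the agents take many local temporal difference (TD) steps between consensus steps. Their Theorem~1 gives error $\mathcal{O}(\epsilon)$ with $\mathcal{O}(\epsilon^{-1}\log^2(1/\epsilon))$ samples and $\mathcal{O}(\epsilon^{-1/2}\log(1/\epsilon))$ rounds.

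Known tools already lower both counts. Liu and Olshevsky \cite{LO} observed, for discounted reward, that one average at the end reproduces centralized TD learning. Flooding computes that average in the fewest possible rounds, but sends $N(N-1)$ vectors. A spanning tree sends $2(N-1)$ vectors, but may take twice as many rounds. The number of rounds alone therefore does not describe the cost of communication, and two questions remain:
\begin{itemize}
\item[1)] {\em How many bits does MARL-PE need when only $L$ rounds are allowed?}
\item[2)] {\em From which $L$ onward do further rounds stop saving bits?}
\end{itemize}

2) {\bf Technical Challenges:}
\begin{itemize}
\item {\em Incomplete delivery:} With few rounds, a spanning tree delivers the sum to only some agents. Sending the whole parameter along several trees is wasteful where their delivery sets overlap.
\item {\em Arbitrary messages:} A lower bound must cover nonlinear interactive protocols on graphs with cycles, where one message can serve many agents. Published cut-set bounds leave a factor of about two even without a round limit \cite{SEG,KK,ZS}.
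\end{itemize}

3) {\bf Main Results and Contribution:}
We measure bits in units of $\ell(\epsilon)=\frac n2\log_2(1/\epsilon)$, the length of one parameter vector at the target accuracy.
\begin{itemize}
\item On every connected graph, and for every $L$ at least the diameter, our method uses $\mathcal{O}(1/\epsilon)$ samples and $L$ rounds. Its bit cost is the value of a fractional covering problem (Theorem~\ref{thm:upper}).
\item We prove a lower bound in terms of $L$ and the girth (Theorem~\ref{thm:lower}(c)). This answers Question~1 on rings, complete graphs and balanced complete bipartite graphs. On rings, linear consensus schemes generally miss the optimum.
\item We answer Question~2 on every connected graph: the threshold is the minimum diameter of a spanning tree (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:res} its analysis. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

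\section{Related work}\label{sec:rel}

{\bf 1) Multi-agent policy evaluation:}
The methods of \cite{Zhang18,Doan} communicate after every sample. Batching \cite{HLL} and local updates \cite{HZL} need $\mathcal{O}(\epsilon^{-1/2}\log(1/\epsilon))$ rounds. The closest algorithm to ours is one-shot averaging \cite{LO}, which needs $\mathcal{O}(\log(1/\epsilon))$ gossip rounds for discounted reward and i.i.d.\ samples. We take from it the idea of postponing all communication.

\smallskip
{\bf 2) Single-agent policy evaluation:}
The convergence of average-reward TD learning with linear features is due to \cite{TVR}. Iterate averaging \cite{PJ} gives the rate $1/T$ for linear stochastic approximation, also under Markovian noise \cite{Mou}. Lemma~\ref{lem:td} is an instance of that theory and is not claimed as new. We include a short proof by the Poisson equation method of \cite{BMP}. We do not study the dependence on condition numbers, for which see \cite{Tian}.

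\smallskip
{\bf 3) Computing sums over networks:}
Su and El Gamal \cite{SEG}, Kowshik and Kumar \cite{KK}, and Zhou and Sun \cite{ZS} compare tree aggregation with cut-set bounds, with no limit on rounds. For schedules that forward partial sums, the optimal volume $2(N-1)$ is classical \cite{PY}, and latency can be traded against bandwidth \cite{KZ,Zhao}. We know of no earlier exact trade-off on rings, or exact threshold on general graphs, that allows arbitrary messages. Our tools include Chinese remainder codes (see \cite{GRS}), the rectangle property of protocols \cite{KN}, and Shearer's inequality \cite{CGFS}. That minimum-diameter spanning trees grow from a central vertex or edge is from \cite{HT}.

\section{Distributed policy evaluation with limited communication}\label{sec:model}

Norms are Euclidean unless marked. Logarithms and entropies are in base two. Asymptotic notation refers to $\epsilon\to0$ with the rest of the problem fixed.

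\subsection{System Model}
The $N\ge2$ agents are the vertices of a connected, simple, undirected graph $\G=(\mathcal N,\Ed)$ known to them. Its diameter, radius and girth are $D$, $\rad$ and $g$. The least diameter of a spanning tree is $\Dt$, so $D\le\Dt\le2\,\rad$.

As in \cite{HZL}, a fixed joint policy $\pi$ and a kernel $P$ generate states $s_t$ in a finite set and joint actions $a_t$. The initial state is arbitrary. Agent $i$ observes the states, its own actions and its own rewards $r^i_{t+1}=r^i(s_t,a_t)$. Let $\bar r=\frac1N\sum_ir^i$, let $\phi(s)\in\mathbb R^n$ be the features, and let $\E_\infty$ denote expectation over a stationary transition $(s,a,s')$. Define
\[
J_\pi=\E_\infty[\bar r],\qquad \Psi=\E_\infty[\phi(s)(\phi(s')-\phi(s))^\top],\qquad w^*=-\Psi^{-1}\E_\infty[\phi(s)(\bar r-J_\pi)].
\]

\begin{definition}[$L$-round algorithm]\label{def:alg}
Communication takes place in $L$ synchronous rounds at preassigned times. In each round, each agent sends each neighbor a binary string. The string may be any function of the sender's observations, private or shared randomness, and messages received in earlier rounds. Given what the receiver knows before the round, the possible strings form a prefix-free set, which may consist of the empty string alone. At the end, agent $i$ outputs $\hat w^i$.

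For fixed $(P,\pi,\phi)$, the algorithm is \emph{$\epsilon$-accurate} if $\E\sum_i\|\hat w^i-w^*\|^2\le\epsilon$ for all rewards bounded by $r_{\max}$. Its \emph{bit cost} is the expected total length of all messages, maximized over these rewards. We write $\Bits(\epsilon,L)$ for the infimum of the bit cost over $\epsilon$-accurate $L$-round algorithms with any number of samples.
\end{definition}

The error criterion is that of \cite[Theorem 1]{HZL}. The prefix condition only prevents silence or message length from carrying information for free.

\subsection{Technical Assumptions}
\begin{assumption}\label{a1}
The state chain under $\pi$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}
All rewards satisfy $|r^i(s,a)|\le r_{\max}$, where $r_{\max}>0$.
\end{assumption}
\begin{assumption}\label{a3}
We have $\|\phi(s)\|\le1$. The feature matrix $\Phi$ has full column rank, and the all-one vector is not in its range.
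\end{assumption}
These are Assumptions 1, 2 and 4 of \cite{HZL}. No consensus matrix is needed.

\section{Decentralized TD Learning with Residue-Coded Aggregation}\label{sec:alg}

A \emph{plan} is a pair $(\Tr,Z)$. Here $\Tr$ is a spanning tree of $\G$, and $Z$ is the vertex set of a nonempty subtree of $\Tr$, each of whose members is within $\Tr$-distance $L$ of every agent. A plan adds up one value per agent as follows.

For adjacent $u,v$ in $\Tr$, deleting $uv$ splits $\Tr$ into the side of $u$ and the side of $v$. If $Z$ meets the side of $v$, then $u$ sends $v$ its own value plus the messages from its other tree neighbors. It does so in round $1+\max_y\dist_\Tr(y,u)$, where $y$ ranges over the side of $u$. We will see that $N-2+|Z|$ messages are sent and that every member of $Z$ learns the sum.

We combine plans through the linear program
\begin{equation}\label{eq:lp}
\mathsf C_L=\min\Big\{\sum_jx_j(N-2+|Z_j|)\ :\ x\ge0,\ \ \sum_{j:\,i\in Z_j}x_j\ge1\ \text{ for all }i\in\mathcal N\Big\},
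\end{equation}
where $j$ runs over plans. For $L\ge D$, a breadth-first tree from $i$ with $Z=\{i\}$ is a plan, so $\mathsf C_L\le N(N-1)$. We fix a basic optimal solution and keep its at most $N$ plans of positive weight. Let $p_j$ denote the $j$-th prime.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{sample size $T$, range $R>0$, integer $Q\ge2$, plans $(\Tr_j,Z_j)$ with weights $x_j$}
Each agent $i$ sets $w^i_0=0$ and $\mu^i_0=0$\;
\For{$t=0,\dots,T-1$, with $\beta_t=(t+1)^{-2/3}$, at every agent $i$}{
$w^i_{t+1}\leftarrow w^i_t+\beta_t\big(r^i_{t+1}-\mu^i_t+(\phi(s_{t+1})-\phi(s_t))^\top w^i_t\big)\phi(s_t)$\;
$\mu^i_{t+1}\leftarrow\mu^i_t+\beta_t(r^i_{t+1}-\mu^i_t)$\;
}
$\tilde w^i\leftarrow\frac1T\sum_{t<T}w^i_t$, and $k^i\leftarrow$ a nearest integer vector to $\tilde w^i/\Delta$, where $\Delta=2NR/Q$\;
$q_j\leftarrow$ the least power of $p_j$ that is at least $Q^{x_j}$\;
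Run all plans in the same $L$ rounds, plan $j$ adding the vectors $k^i$ modulo $q_j$\;
Agent $i$ sets $Q_i=\prod_{j:\,i\in Z_j}q_j$ and finds the integer vector $\hat k^i\in(-Q_i/2,Q_i/2]^n$ that has the residues it learned\;
Agent $i$ outputs $\hat w^i=\Delta\hat k^i/N$, with each coordinate clipped to $[-R,R]$\;
\caption{Residue-coded local TD update}\label{alg}
\end{algorithm}

Different agents decode from different sets of residues. Any set of total weight at least one suffices, which is why fractional weights can be used.

\section{Analysis of the Residue-Coded Approach for MARL-PE}\label{sec:res}

\subsection{Supporting Lemmas}
Let $\bar w=\frac1N\sum_i\tilde w^i$ and $\rho=\|w^*\|_\infty$. The first lemma controls the aggregation step, and the second controls the statistical error.

\begin{lemma}\label{lem:agg}
Let $L\ge D$ and $R>\rho$. Algorithm~\ref{alg} uses at most $L$ rounds and at most $\mathsf C_L\,n\log Q+2N^2n\log(2p_N)$ bits. On every sample path and for every $i$,
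\[
\|\hat w^i-w^*\|\le\frac{R+\rho}{R-\rho}\Big(\|\bar w-w^*\|+\frac{\sqrt n\,NR}{Q}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:td}
Under Assumptions~\ref{a1}--\ref{a3},
\[
(\E\|\bar w-w^*\|^2)^{1/2}\le\sigma T^{-1/2}+C_0T^{-2/3}.
\]
Here $\sigma^2$ is the asymptotic variance of centralized averaged TD learning, defined in Appendix~\ref{app:td}. The numbers $\sigma$, $C_0$ and $\rho$ are bounded in terms of $(P,\pi,\phi,r_{\max})$.
\end{lemma}

The lower bounds pass through a discrete problem. Put
\[
q=\Big\lfloor\frac{r_{\max}}{2N\sqrt{n\epsilon}}\Big\rfloor+1,\qquad h=n\log q=\ell(\epsilon)+\mathcal O(1),\qquad\gamma=2n+4.
\]
Agent $v$ holds $X_v$, where $X_1,\dots,X_N$ are independent and uniform on $\mathbb Z_q^n$. Let $S=\sum_vX_v\bmod q$. Write $M_{uv}^l$ for the message from $u$ to $v$ in round $l$. The \emph{view} $Y_v^l$ consists of $X_v$ and all messages that $v$ receives in rounds $1,\dots,l$. All entropies are conditional on public randomness that is independent of the inputs. Given that randomness, $M_{uv}^l$ is a function of $Y_u^{l-1}$.

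\begin{lemma}\label{lem:red}
An $\epsilon$-accurate $L$-round algorithm yields such a protocol with $H(S\mid Y_v^L)\le\gamma$ for all $v$. The bit cost of the algorithm is at least
\[
B:=\sum_{l=1}^L\ \sum_{(u,v):\,uv\in\Ed}H(M_{uv}^l\mid Y_v^{l-1}).
\]
\end{lemma}

Let $\lambda_v(l)=H(Y_v^l\mid X_v,S)$. This measures what $v$ has learned beyond its input and the sum, and it is nondecreasing in $l$. The next lemma shows that much of it must arrive early.

\begin{lemma}\label{lem:leak}
If $L\ge D$, the protocol of Lemma~\ref{lem:red} satisfies, for every agent $i$,
\[
\sum_v\lambda_v\big(L-\dist(v,i)\big)\ge(N-2)h-2(N-1)\gamma.
\]
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $L\ge D$ and $R>\rho$. Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\sum_{i=1}^N\|\hat w^i-w^*\|^2\le N\Big(\frac{R+\rho}{R-\rho}\Big)^2\Big(\frac{\sigma}{\sqrt T}+\frac{C_0}{T^{2/3}}+\frac{\sqrt n\,NR}{Q}\Big)^2.
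\end{equation}
For each $\zeta>0$ there are a constant $R$ and a choice $Q=\Theta(\epsilon^{-1/2})$ such that, for all small $\epsilon$, the error is at most $\epsilon$ with
\[
T=\Big\lceil\frac{N\sigma^2+\zeta}{\epsilon}\Big\rceil\text{ samples},\qquad L\text{ rounds},\qquad\text{at most }\mathsf C_L\,\ell(\epsilon)+\mathcal O(1)\text{ bits}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix any $(P,\pi,\phi)$ satisfying Assumptions~\ref{a1} and~\ref{a3}. If $L<D$, no $L$-round algorithm is $\epsilon$-accurate for small $\epsilon$. If $L\ge D$, then $\Bits(\epsilon,L)\ge c\,\ell(\epsilon)-\mathcal O(1)$ for each of the following values of $c$:
\begin{itemize}
\item[(a)] $c=2(N-1)$;
\item[(b)] $c=2(N-1)+\dfrac1{2|\Ed|+1}$, if $L<\Dt$;
\item[(c)] $c=\dfrac{2|\Ed|\,L}{2L-g+2}$, if every agent has at least two neighbors and $L\le g-2$.
\end{itemize}
The $\mathcal O(1)$ term depends only on $N$, $n$ and $r_{\max}$.
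\end{theorem}

Part (a) is a step in the proof of (b) and serves as the baseline. Parts (b) and (c) give the price of limiting the rounds.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3} the following hold. Algorithm~\ref{alg} attains each stated value with $\mathcal O(1/\epsilon)$ samples.
\begin{itemize}
\item[(i)] On the ring with $N\ge3$ agents, for every $\lfloor N/2\rfloor\le L\le N-1$,
\[
\Bits(\epsilon,L)=\frac{2NL}{2L-N+2}\,\ell(\epsilon)+\mathcal O(1).
\]
\item[(ii)] On every connected graph, $\Bits(\epsilon,L)=(2(N-1)+o(1))\,\ell(\epsilon)$ if and only if $L\ge\Dt$.
\item[(iii)] On the complete graph with $N\ge3$, $\Bits(\epsilon,1)=N(N-1)\ell(\epsilon)+\mathcal O(1)$. On $K_{d,d}$ with $d\ge2$, $\Bits(\epsilon,2)=2d^2\ell(\epsilon)+\mathcal O(1)$. In both cases one more round reaches $\Dt$.
\end{itemize}
\end{corollary}

\subsection{Discussion}

{\bf 1) Comparison with periodic local TD updates:}
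Theorem~\ref{thm:upper} removes both logarithms from the sample bound of \cite{HZL}, and the order $1/\epsilon$ cannot be improved when $P$ is unknown (Appendix~\ref{app:sample}). The number of rounds drops to $D$, which is the minimum. Unlike gossip, our method uses knowledge of the graph. It also needs an upper bound on $\rho$, on which the bit cost depends logarithmically.

{\bf 2) Comparison with one-shot averaging:}
Combined with flooding or with one tree, one-shot averaging gives two isolated operating points (Table~\ref{tab:cmp}). Corollary~\ref{cor} gives the whole curve on rings. It also shows that no coding scheme attains the volume of a tree in fewer than $\Dt$ rounds.

{\bf 3) Comparison with linear consensus:}
Finite-time consensus and tree aggregation are \emph{linear schemes}: every message and output is a fixed scalar-weighted combination of vectors the agent holds, and every output is the exact average. Let $m=2L-N+2$. On a ring with $D\le L\le N-2$, every linear scheme sends at least
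\begin{equation}\label{eq:lin}
2N+2(N-L-2)\lceil N/m\rceil
\end{equation}
vectors (Appendix~\ref{app:lin}). Without the ceiling, this expression equals $2NL/m$. Linear schemes therefore exceed the optimal coefficient whenever $L\le N-3$ and $m$ does not divide $N$.

\begin{table}[ht]
\centering\small
\caption{Costs of reaching error $\epsilon$. The third row concerns discounted reward and i.i.d.\ samples. The fourth and fifth combine one-shot averaging with standard aggregation. Bit counts are leading terms.}\label{tab:cmp}
\begin{tabular}{l|c|c|c}
\hline
Approach & Samples & Rounds & Bits\\\hline
Batching \cite{HLL} & $\mathcal O(\epsilon^{-3/2}\log\frac1\epsilon)$ & $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ & real vectors\\
Local TD \cite{HZL} & $\mathcal O(\epsilon^{-1}\log^2\frac1\epsilon)$ & $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ & real vectors\\
One-shot, gossip \cite{LO} & $\mathcal O(\epsilon^{-1})$ & $\mathcal O(\log\frac1\epsilon)$ & real vectors\\
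One-shot, flooding & $\mathcal O(\epsilon^{-1})$ & $D$ & $N(N-1)\ell(\epsilon)$\\
One-shot, one tree & $\mathcal O(\epsilon^{-1})$ & $\Dt$ & $2(N-1)\ell(\epsilon)$\\
Algorithm~\ref{alg} & $\mathcal O(\epsilon^{-1})$ & any $L\ge D$ & $\mathsf C_L\,\ell(\epsilon)$\\\hline
\end{tabular}
\end{table}

\section{Numerical illustration}\label{sec:num}
The synthetic experiment of \cite{HZL} uses a ring of $20$ agents, where flooding sends $380$ vectors. The values below are computed from our formulas; no simulation is involved.
\begin{center}
\begin{tabular}{l|cccccc}
\hline
Rounds $L$ & 10 & 11 & 12 & 13 & 15 & 19\\\hline
Optimal bits, in units of $\ell(\epsilon)$ & 200 & 110 & 80 & 65 & 50 & 38\\
Lower bound (\ref{eq:lin}) for linear schemes & 200 & 110 & 88 & 70 & 52 & --\\\hline
\end{tabular}
\end{center}
One round beyond the diameter already saves $45\%$ of the bits.

\section{Conclusion}\label{sec:con}
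Residue-coded local TD learning has optimal sample order for every feasible number of rounds. We determined the exact round--bit trade-off on rings, and on every graph the number of rounds at which the leading bit cost stops decreasing. We have not determined the coefficient for general graphs when $D\le L<\Dt$, and we have not optimized the additive constants.

\appendix

\section{Convergence of the Average Parameter}\label{app:td}

\subsection{Proof of Lemma~\ref{lem:td}}
Constants $c,C>0$ depend only on $(P,\pi,\phi,r_{\max})$ and may change between lines. The local recursions are affine and share their linear part. Hence $\theta_t=\frac1N\sum_i(\mu^i_t,w^i_t)-(J_\pi,w^*)$ satisfies
\[
\theta_{t+1}=\theta_t+\beta_t\big(A(z_t)\theta_t+\xi(z_t)\big),\qquad z_t=(s_t,a_t,s_{t+1}),
\]
where
\[
A(z)=\begin{pmatrix}-1&0\\-\phi(s)&\phi(s)(\phi(s')-\phi(s))^\top\end{pmatrix},\qquad
\xi(z)=\begin{pmatrix}\bar r-J_\pi\\\phi(s)\big(\bar r-J_\pi+(\phi(s')-\phi(s))^\top w^*\big)\end{pmatrix}.
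\]
For $y\ne0$ the function $\Phi y$ is not constant. Stationarity and irreducibility give
\[
y^\top\Psi y=-\tfrac12\E_\infty\big[((\phi(s')-\phi(s))^\top y)^2\big]<0.
\]
So $\|w^*\|\le2r_{\max}\|\Psi^{-1}\|$, and the block triangular matrix $\bar A=\E_\infty A$ is Hurwitz. Let $U\succ0$ solve $\bar A^\top U+U\bar A=-I$. Note that $\E_\infty\xi=0$.

For bounded $f$ with $\E_\infty f=0$, define
\[
\hat f(s)=\sum_{t\ge0}\E[f(z_t)\mid s_0=s],\qquad f^\circ(z)=f(z)+\hat f(s')-\hat f(s).
\]
The series converges geometrically, and $f^\circ(z_t)$ is a bounded martingale difference. We apply this to $\xi$ and to $G=A-\bar A$. Let $\Gamma=\E_\infty[\xi^\circ\xi^{\circ\top}]$, and define $\sigma^2$ as the trace of the lower right $n\times n$ block of $\bar A^{-1}\Gamma\bar A^{-\top}$.

Put $\theta'_t=\theta_t+\beta_t(\hat G(s_t)\theta_t+\hat\xi(s_t))$. We have $\|\theta_{t+1}-\theta_t\|\le C\beta_t(1+\|\theta_t\|)$ and $0\le\beta_t-\beta_{t+1}\le(t+1)^{-1/3}\beta_t^2$. Substituting gives
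\begin{equation}\label{eq:rec}
\theta'_{t+1}=\theta'_t+\beta_t\big(\bar A\theta_t+G^\circ(z_t)\theta_t+\xi^\circ(z_t)\big)+\beta_t^2\eta_t,\qquad\|\eta_t\|\le C(1+\|\theta_t\|).
\end{equation}

\emph{Iterates.} Since $\|\theta'_t-\theta_t\|\le C\beta_t(1+\|\theta_t\|)$, for large $t$ we have $1+\|\theta_t\|\le2(1+\|\theta'_t\|)$. Expand $V_t=\E[\theta_t'^\top U\theta'_t]$ using (\ref{eq:rec}). The martingale differences are orthogonal to $\theta'_t$, so for $t$ beyond a constant,
\[
V_{t+1}\le V_t-\beta_t\E\|\theta'_t\|^2+C\beta_t^2(1+\E\|\theta'_t\|^2)\le(1-c\beta_t)V_t+C\beta_t^2.
\]
Enlarge that constant so that also $c\beta_t\le1$ and $\beta_t-\beta_{t+1}\le c\beta_t^2/2$. For $C'\ge2C/c$, the bound $V_t\le C'\beta_t$ then implies $V_{t+1}\le C'\beta_{t+1}$. The earlier iterates are deterministically bounded. Therefore $\E\|\theta'_t\|^2+\E\|\theta_t\|^2\le C\beta_t$ for all $t$.

\emph{Average.} Dividing (\ref{eq:rec}) by $\beta_t$ and summing gives
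\[
\bar A\sum_{t<T}\theta_t=-\sum_{t<T}\xi^\circ(z_t)-\sum_{t<T}G^\circ(z_t)\theta_t-\sum_{t<T}\beta_t\eta_t+\sum_{t<T}\frac{\theta'_{t+1}-\theta'_t}{\beta_t}.
\]
By orthogonality and geometric mixing, the first sum on the right has second moment matrix $T\Gamma+\mathcal O(1)$. In $L^2$, the second sum is $\mathcal O(T^{1/6})$ by orthogonality, and the third is $\mathcal O(T^{1/3})$. The fourth equals
\[
\frac{\theta'_T}{\beta_{T-1}}-\theta'_0-\sum_{t=1}^{T-1}\big(\beta_t^{-1}-\beta_{t-1}^{-1}\big)\theta'_t,
\]
whose $L^2$ norm is at most $CT^{1/3}+C\sum_{t=1}^{T}t^{-2/3}=\mathcal O(T^{1/3})$. Multiply by $\bar A^{-1}/T$ and keep the last $n$ coordinates. \qed

\subsection{Optimality of the sample order}\label{app:sample}
This is the standard two-point argument. Take states $\{0,1\}$, $\phi(s)=s$ and $r^i=r_{\max}s$, and let the state flip with probability $p$. Then $w^*=r_{\max}/(2p)$. Compare $p=\frac12$ with $p=\frac12-\delta$, where $\delta=1/(4\sqrt T)$. The two targets differ by at least $2\delta r_{\max}$. The trajectory laws have Kullback--Leibler divergence at most $4T\delta^2=\frac14$ nats, hence total variation at most $\frac12$. Averaged over the two chains, each agent errs by at least $\delta r_{\max}$ with probability at least $\frac14$. On one of the chains, the total error is thus at least $Nr_{\max}^2/(64T)$.

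\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:agg}}
Fix a plan $(\Tr,Z)$ and a scheduled message from $u$ to $v$. If $y\ne v$ is a tree neighbor of $u$, the message from $y$ to $u$ is also scheduled, and in an earlier round. By induction, the message from $u$ to $v$ is the sum over the side of $u$. Its round number is at most the largest $\Tr$-distance from some member of $Z$ on the side of $v$, hence at most $L$. Each member of $Z$ hears from all its tree neighbors, so it learns the sum.

The $|Z|-1$ edges inside $Z$ carry two messages, and the other tree edges carry one. This makes $N-2+|Z|\le2N$ messages. A message of plan $j$ has $n\lceil\log q_j\rceil\le n(x_j\log Q+\log(2p_N))$ bits. Summing over at most $N$ plans gives the bit bound.

Let $k=\sum_ik^i$ and $y=\Delta k/N$. Then $\|y-\bar w\|\le\sqrt n\,\Delta/2=\sqrt n\,NR/Q$. The $q_j$ are pairwise coprime, so $\hat k^i\equiv k\pmod{Q_i}$, and $Q_i\ge Q$ by (\ref{eq:lp}). Consider one coordinate $b$. If $|y_b|<R$, then $|k_b|<Q/2$, so $\hat w^i_b=y_b$. Otherwise $|y_b-w^*_b|\ge R-\rho$, while $|\hat w^i_b-w^*_b|\le R+\rho$. In both cases $|\hat w^i_b-w^*_b|\le\frac{R+\rho}{R-\rho}|y_b-w^*_b|$. The triangle inequality finishes the proof. \qed

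\subsection{Proof of Theorem~\ref{thm:upper}}
Lemmas~\ref{lem:agg} and~\ref{lem:td} and Minkowski's inequality give (\ref{eq:main}). Take the stated $T$ and $Q=\lceil\kappa/\sqrt\epsilon\,\rceil$. The right side of (\ref{eq:main}) is at most
\[
\epsilon\,\Big(\frac{R+\rho}{R-\rho}\Big)^2\Big(\sqrt{\frac{N\sigma^2}{N\sigma^2+\zeta}}+\mathcal O(\epsilon^{1/6})+\frac{\sqrt n\,N^{3/2}R}{\kappa}\Big)^2.
\]
The square root is less than one. Choose $R$ large and then $\kappa$ large, both independent of $\epsilon$. The bound is then at most $\epsilon$ for small $\epsilon$. Finally, $n\log Q=\ell(\epsilon)+\mathcal O(1)$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:red}}
Regard $X_v$ as a vector in $\{0,\dots,q-1\}^n$, and give agent $v$ the reward
\[
r^v(s,a)=N\sqrt\epsilon\,\big(\phi(s)-\E[\phi(s_1)\mid s_0=s]\big)^\top X_v.
\]
The choice of $q$ ensures $|r^v|\le r_{\max}$. We have $J_\pi=0$ and $\E_\infty[\phi\,\bar r]=-\sqrt\epsilon\,\Psi\sum_vX_v$. Hence $w^*=\sqrt\epsilon\sum_vX_v$, with the sum taken over the integers.

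Let the public randomness consist of the whole state-action trajectory and all random coins. It is independent of the inputs because the policy is fixed. From it and $X_v$, agent $v$ can reconstruct all its observations and run the algorithm. By Kraft's inequality, $\E|M_{uv}^l|\ge H(M_{uv}^l\mid Y_v^{l-1})$. The maximum over rewards is at least the average, so the bit cost is at least $B$.

Round $\hat w^v/\sqrt\epsilon$ to a nearest integer vector, and let $W$ be its difference from the integer vector $\sum_uX_u$. Rounding at most doubles the distance to an integer, so $\E\|W\|^2\le4$. The lengths $|b|+2$, $b\in\mathbb Z$, satisfy Kraft's inequality, and $|b|\le b^2$. Thus $H(W)\le2n+4$. Since $Y_v^L$ and $W$ determine $S$, we get $H(S\mid Y_v^L)\le\gamma$. \qed

\subsection{Notation and standard facts}
Let $X$ denote all inputs and $X_{-v}$ all inputs except $X_v$. Let $\Pi^l$ be all messages of rounds $1,\dots,l$. Let $\Pi_e^l$ be those on the link $e$, and $\Pi_v^l$ those on links at $v$, in both directions. Then $\Pi_v^l$ is a function of $Y_v^l$. The following hold for each value of the public randomness.
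\begin{itemize}
\item \emph{Locality.} The view $Y_v^l$ is a function of the inputs within distance $l$ of $v$. Also, $S$ is uniform and independent of $X_{-i}$ for each $i$.
\item \emph{Rectangle property.} Partition the agents into groups. Given all messages between different groups up to some round, the inputs of the groups are independent. Indeed, a list of such messages occurs exactly when each group, fed its listed incoming messages, produces its listed outgoing ones. This is a product event.
\item \emph{Shearer's inequality} \cite{CGFS}. If each component of a random vector $W$ appears in at least two of the subvectors $W_1,\dots,W_N$, then $2H(W\mid S)\le\sum_vH(W_v\mid S)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:leak}}
Put $l_v=L-\dist(v,i)\ge0$, and keep only the messages $M_{uv}^l$ with $l\le l_v$. Such a message is a function of $Y_u^{l-1}$, and $l-1\le l_v-1\le l_u$. The kept messages, denoted $\Pi'$, therefore form a protocol in which $v$ ends with the view $Y_v^{l_v}$. In particular, $X_i$ and $\Pi'$ determine $Y_i^L$. For $v\ne i$, the rectangle property gives
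\[
H(X_v\mid\Pi')=H(X_v\mid\Pi',X_{-v})=H(S\mid\Pi',X_{-v})\le H(S\mid Y_i^L)\le\gamma.
\]
Since $X_{-i}$ and $S$ determine $X$,
\begin{equation}\label{eq:trans}
H(\Pi^L\mid S)\ge H(\Pi'\mid S)=H(X\mid S)-H(X\mid\Pi',S)\ge(N-1)(h-\gamma).
\end{equation}
Each kept message is determined by the final view of either endpoint. Shearer's inequality gives
\[
2H(\Pi'\mid S)\le\sum_vH(Y_v^{l_v}\mid S)=Nh+\sum_v\lambda_v(l_v).
\]
Combining this with (\ref{eq:trans}) proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: feasibility and parts (a), (b)}
If $L<D$, locality gives an agent $v$ with $H(S\mid Y_v^L)=h$. This exceeds $\gamma$ for small $\epsilon$, contradicting Lemma~\ref{lem:red}. Now let $L\ge D$, and define the excess
\[
\Xi=B-2(N-1)h+(3N-2)\gamma.
\]
We show that $\Xi\ge0$ always, and that $\Xi\ge h/(2|\Ed|+1)$ if $L<\Dt$. These give (a) and (b).

\emph{Step 1: late messages reveal little besides the sum.} By the chain rule,
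\[
B\ge\sum_vH(Y_v^L\mid X_v)=\sum_v\big(\lambda_v(L)+I(Y_v^L;S\mid X_v)\big)\ge\sum_v\lambda_v(L)+N(h-\gamma).
\]
Subtracting the bound of Lemma~\ref{lem:leak} gives, for every $i$,
\[
\sum_v\big(\lambda_v(L)-\lambda_v(L-\dist(v,i))\big)\le\Xi.
\]
Every term is nonnegative, so $\Xi\ge0$. Put $l_0=L-\rad\ge0$. For each $v$, choose $i$ with $\dist(v,i)\ge\rad$ and keep only the term of $v$. By monotonicity of $\lambda_v$,
\begin{equation}\label{eq:late}
H(Y_v^L\mid Y_v^{l_0},S)=\lambda_v(L)-\lambda_v(l_0)\le\Xi.
\end{equation}

\emph{Step 2: after $l_0$ rounds, two neighbors together know nothing about the sum.} Assume $L<\Dt$. Since $\Dt\le2\,\rad$, we have $l_0\le\rad-1$, and so $2l_0+1\le L<\Dt$. Fix a link $e=uv$. If every agent were within distance $l_0$ of $u$ or $v$, breadth-first search from $e$ would give a spanning tree of diameter at most $2l_0+1$. Hence some agent is farther than $l_0$ from both. By locality, $S$ is independent of $(Y_u^{l_0},Y_v^{l_0})$.

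\emph{Step 3: the early messages and the sum nearly determine all messages.} Put $W=(S,\Pi_u^{l_0},\Pi_v^{l_0})$. Apply the rectangle property to $\{u\}$, $\{v\}$ and the remaining agents. It shows that $X_u$ and $X_v$ are independent given $(\Pi_u^{l_0},\Pi_v^{l_0})$. By Step~2 they remain independent given $W$.

Each of $Y_u^L$ and $Y_v^L$ determines $\Pi_e^L$. So (\ref{eq:late}) gives $H(\Pi_e^L\mid W,X_u)\le\Xi$ and $H(\Pi_e^L\mid W,X_v)\le\Xi$. Consequently
\begin{align*}
H(\Pi_e^L\mid W)&\le\Xi+I(\Pi_e^L;X_u\mid W)\\
&\le\Xi+I(X_v;X_u\mid W)+H(\Pi_e^L\mid W,X_v)\le2\Xi.
\end{align*}
Summing over links gives $H(\Pi^L\mid S,\Pi^{l_0})\le2|\Ed|\,\Xi$. With (\ref{eq:trans}), this yields
\begin{equation}\label{eq:early}
H(\Pi^{l_0})\ge(N-1)(h-\gamma)-2|\Ed|\,\Xi.
\end{equation}

\emph{Step 4: adding early and late costs.} By the rectangle property,
\[
H(M_{uv}^l\mid\Pi^{l-1})=H(M_{uv}^l\mid\Pi^{l-1},X_v)\le H(M_{uv}^l\mid Y_v^{l-1}).
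\]
So the rounds up to $l_0$ contribute at least $H(\Pi^{l_0})$ to $B$. By Step~2, the later rounds contribute at least
\[
\sum_vH(Y_v^L\mid Y_v^{l_0})\ge\sum_vI(Y_v^L;S\mid Y_v^{l_0})\ge N(h-\gamma).
\]
With (\ref{eq:early}) we get $B\ge(2N-1)(h-\gamma)-2|\Ed|\,\Xi$. Substituting the definition of $\Xi$ gives $(2|\Ed|+1)\,\Xi\ge h+(N-1)\gamma\ge h$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}\label{app:girth}
Put $\delta_0=g-L-1$. Since $L\le g-2$ and $g\le2D+1$, we have $1\le\delta_0\le L$.

An \emph{arc} is a link with a direction. Order the neighbors of each agent cyclically. For an arc $\alpha=(u,v)$, let $\nu\alpha=(v,u')$, where $u'$ follows $u$ in the order at $v$. Then $\nu$ permutes the $2|\Ed|$ arcs. Also $u'\ne u$, because all degrees are at least two.

For $\alpha=(u,v)$, let $K(\alpha)$ be the set of agents within distance $L$ of $v$ in $\G-uv$. We claim that
\begin{equation}\label{eq:cut}
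Y_v^l\text{ is a function of }X_{K(\alpha)}\text{ and }M_\alpha^{\le l},\qquad0\le l\le L.
\end{equation}
By induction on $l$, we show this for every view $Y_y^l$ with $\dist_{\G-uv}(y,v)+l\le L$. The case $l=0$ is clear. A message received by $y$ in round $l$ is either $M_\alpha^l$, or is sent by $v$, or is sent by a neighbor of $y$ in $\G-uv$. In the last two cases the induction hypothesis covers the sender's view after round $l-1$. This proves (\ref{eq:cut}).

For $\delta\ge1$, let $K_\delta(\alpha)=\bigcup_{j=0}^{\delta-1}K(\nu^{-j}\alpha)$, and define
\[
e_\delta(l)=\sum_\alpha H\big(M_\alpha^l\mid M_\alpha^{<l},X_{K_\delta(\alpha)}\big),\qquad
F_\delta(l)=\sum_{j=1}^le_\delta(j)=\sum_\alpha H\big(M_\alpha^{\le l}\mid X_{K_\delta(\alpha)}\big).
\]
These quantities have four properties.

(P1) $B\ge F_1(L)$. By (\ref{eq:cut}), the conditioning in $e_1(l)$ determines the receiver's view after round $l-1$.

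(P2) $e_{\delta+1}(l)\le e_\delta(l)$. This holds because $K_\delta(\alpha)\subseteq K_{\delta+1}(\alpha)$.

(P3) $F_{\delta+1}(l+1)\le F_\delta(l)$ for $0\le l<L$. For $\alpha=(u,v)$, the messages $M_{\nu\alpha}^{\le l+1}$ are a function of $Y_v^l$. Moreover $K(\alpha)\subseteq K_\delta(\alpha)\subseteq K_{\delta+1}(\nu\alpha)$. So (\ref{eq:cut}) gives
\[
H\big(M_{\nu\alpha}^{\le l+1}\mid X_{K_{\delta+1}(\nu\alpha)}\big)\le H\big(M_\alpha^{\le l}\mid X_{K_\delta(\alpha)}\big),
\]
and we sum over $\alpha$.

(P4) $F_{\delta_0}(L)\ge2|\Ed|(h-\gamma)$. The arcs $\nu^{-(\delta_0-1)}\alpha,\dots,\alpha$ form a non-backtracking walk $v_0,\dots,v_{\delta_0}=v$. It is a path because $\delta_0<g$. Let $1\le j\le\delta_0$. Any path from $v_0$ to $v_j$ that avoids the link $v_{j-1}v_j$ differs from $v_0,\dots,v_j$, so the union of the two contains a cycle. Its length is therefore at least $g-j>L$. Hence $v_0\notin K_{\delta_0}(\alpha)$, and (\ref{eq:cut}) gives
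\[
H\big(M_\alpha^{\le L}\mid X_{K_{\delta_0}(\alpha)}\big)\ge H\big(M_\alpha^{\le L}\mid X_{-v_0}\big)\ge H(Y_v^L\mid X_{-v_0})\ge I(Y_v^L;S\mid X_{-v_0})\ge h-\gamma.
\]

Now fix $1\le\delta<\delta_0$ and $\delta\le l<L$. Apply (P3) to the first $l$ rounds and (P2) to the others:
\begin{equation}\label{eq:gain}
F_\delta(L)\ge F_{\delta+1}(l+1)+\sum_{j=l+1}^Le_{\delta+1}(j)=F_{\delta+1}(L)+e_{\delta+1}(l+1).
\end{equation}
Round $l+1$ is counted twice, and this is the source of the gain. Iterating (P3) gives $F_{\delta+1}(\delta)\le F_1(0)=0$. So the $L-\delta$ terms $e_{\delta+1}(l+1)$ with $\delta\le l<L$ add up to $F_{\delta+1}(L)$. Averaging (\ref{eq:gain}) over $l$ yields
\begin{equation}\label{eq:mono}
\frac{F_\delta(L)}{L-\delta+1}\ge\frac{F_{\delta+1}(L)}{L-\delta}.
\end{equation}
Chaining these inequalities and using (P1) and (P4),
\[
B\ge F_1(L)\ge\frac{L}{L-\delta_0+1}\,F_{\delta_0}(L)\ge\frac{2|\Ed|\,L}{2L-g+2}\,(h-\gamma).
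\]
Since $h=\ell(\epsilon)+\mathcal O(1)$, part (c) follows. \qed

\subsection{Proof of the bound (\ref{eq:lin})}\label{app:lin}
In a linear scheme, each transmitted vector corresponds to a linear form in $X_1,\dots,X_N$. Read $H(W\mid W')$ as $\operatorname{rank}(W,W')-\operatorname{rank}(W')$, and read ``is a function of'' as ``lies in the span of''. The chain rule and monotonicity under conditioning still hold. So Appendix~\ref{app:girth} applies with $h=1$ and $\gamma=0$, and $F_1(L)$ is at most the number of vectors sent.

On a ring, $\nu$ preserves orientation, so we may sum over the $N$ clockwise arcs only. Then $F_{\delta_0}(L)\ge N$, and (\ref{eq:mono}) gives $F_{\delta+1}(L)/(L-\delta)\ge N/m$ for $\delta<\delta_0$. Ranks are integers, so some $e_{\delta+1}(l+1)$ is at least $\lceil N/m\rceil$. By (\ref{eq:gain}), $F_1(L)\ge N+(\delta_0-1)\lceil N/m\rceil$, where $\delta_0-1=N-L-2$. The other orientation contributes the same amount. \qed

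\subsection{Proof of Corollary~\ref{cor}}
The constants of Lemma~\ref{lem:td} are bounded uniformly over rewards. Thus Theorem~\ref{thm:upper} gives $\Bits(\epsilon,L)\le\mathsf C_L\,\ell(\epsilon)+\mathcal O(1)$ with $\mathcal O(1/\epsilon)$ samples.

(i) Deleting a link of the ring leaves a path with positions $1,\dots,N$. Let $Z$ consist of positions $N-L,\dots,L+1$. This is a plan with $|Z|=m=2L-N+2$ and $N-2+m=2L$ messages. Each agent belongs to $Z$ in exactly $m$ of the $N$ rotations of this plan. Giving each rotation weight $1/m$ shows $\mathsf C_L\le2NL/m$. The matching lower bound is Theorem~\ref{thm:lower}(c) with $g=|\Ed|=N$ if $L\le N-2$, and Theorem~\ref{thm:lower}(a) if $L=N-1$.

(ii) If $L\ge\Dt$, a minimum-diameter spanning tree with $Z=\mathcal N$ is a plan. Hence $\mathsf C_L\le2(N-1)$, which matches Theorem~\ref{thm:lower}(a). If $L<\Dt$, either no accurate algorithm exists or Theorem~\ref{thm:lower}(b) applies.

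(iii) On the complete graph, use the $N$ spanning stars with weight one and $Z$ the center. On $K_{d,d}$, use with weight one the $d$ spanning double stars whose central edges form a perfect matching, with $Z$ the two centers. The costs are $N(N-1)$ and $2d^2$. They match Theorem~\ref{thm:lower}(c) with $g=3$ and $g=4$. These trees have diameters two and three, which gives the last claim. \qed

\begin{thebibliography}{99}\small
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{CGFS} F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory A}, 1986.
\bibitem{Doan} T. Doan, S. Maguluri and J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation for multi-agent reinforcement learning. arXiv:1902.07393.
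\bibitem{GRS} O. Goldreich, D. Ron and M. Sudan. Chinese remaindering with errors. \emph{IEEE Trans. Inf. Theory}, 2000.
\bibitem{HLL} Hairi, J. Liu and S. Lu. Finite-time convergence and sample complexity of multi-agent actor-critic reinforcement learning with average reward. ICLR, 2022.
\bibitem{HZL} Hairi, Z. Zhang and J. Liu. Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: local TD update. AAMAS, 2024. arXiv:2403.15935.
\bibitem{HT} R. Hassin and A. Tamir. On the minimum diameter spanning tree problem. \emph{Inf. Process. Lett.}, 1995.
\bibitem{KZ} D. Kolmakov and X. Zhang. A generalization of the Allreduce operation. arXiv:2004.09362.
\bibitem{KK} H. Kowshik and P. R. Kumar. Optimal function computation in directed and undirected graphs. arXiv:1105.0240.
\bibitem{KN} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
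\bibitem{LO} R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2104.07855.
\bibitem{Mou} W. Mou, A. Pananjady, M. Wainwright and P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
\bibitem{PY} P. Patarasuk and X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. \emph{J. Parallel Distrib. Comput.}, 2009.
\bibitem{PJ} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem{SEG} H.-I. Su and A. El Gamal. Distributed lossy averaging. arXiv:0901.4134.
\bibitem{Tian} H. Tian, Z. Chen, I. Paschalidis and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103.
\bibitem{TVR} J. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. \emph{Automatica}, 1999.
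\bibitem{Zhang18} K. Zhang, Z. Yang, H. Liu, T. Zhang and T. Ba\c{s}ar. Fully decentralized multi-agent reinforcement learning with networked agents. ICML, 2018.
\bibitem{Zhao} L. Zhao et al. Efficient direct-connect topologies for collective communications. arXiv:2202.03356.
\bibitem{ZS} Y. Zhou and H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482.
\end{thebibliography}
\end{document}
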